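# When Does Zero-Mean Regularization Overcome Wrong Connections? Exact Thresholds and Accuracy on Random Positive-Pair Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zero-mean regularization subtracts a constant $\tau$ from the weights of the positive-pair graph in order to weaken wrong connections. We determine when this succeeds for the spectral contrastive loss with normalized features, allowing one free feature vector per sample. The graph is a block model on $n$ samples whose average degree $\Delta$ diverges and is $o(n)$. We work in the critical window, where the signal, $1-\tau$ and the squared feature norm have order $\Delta^{-1/2}$. The representation dimension diverges at an arbitrary rate.

Normalization makes features compete, and we compute the outcome for every local minimizer. Consider the constant feature, a balanced class feature or a balanced domain feature, of strength $\lambda>1$. It erases all other features if their strengths are below a threshold $1/e(\lambda)$, and it fails to do so if one of them is above. The number $e(\lambda)$ comes from three scalar equations. This gives the exact condition on $\tau$ for the classes to survive wrong connections, and the exact condition for domains to erase classes. When the class feature is the only survivor, we obtain the limiting law of the representation and its exact accuracy, for any number of classes and on every target domain.

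## 1 INTRODUCTION

Contrastive learning builds representations from pairs of samples that are supposed to have the same meaning. The spectral contrastive loss (SpeCL) [10] treats these pairs as the edges of a graph. Noisy views and noisy labels add edges between different classes, and the graph does not reveal which edges these are. Zhou et al. [17] proposed to lower all weights by a constant $\tau$, which amounts to penalizing the mean of the representations. They observed gains under label noise and in unsupervised domain adaptation (UDA).

The existing analysis does not explain how much reduction is needed. It leaves the feature norms free, and then, on a regular graph, $\tau$ moves only the eigenvalue of the constant function. In the block model of [15, 17], the ideal target predictor does not depend on $\tau$ at all [17, Lemma C.4]. The implemented loss, however, normalizes every feature vector. The constant, the classes and the domains then share a fixed budget, and a strong feature can exclude a weak one. Feature suppression has been observed and analyzed in other contrastive models [6, 16].

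We locate this transition exactly for the normalized loss on a sampled graph, in the regime of Section 2. The main contributions are as follows:

- We prove a sharp criterion for one feature to erase all others, and find the limiting law of every local minimizer when it does. The feature may have any dimension, provided that its norm is constant across sample types (Theorem 3.1).
- For any number of balanced classes with uniformly random wrong connections, we determine for which $\tau$ the class means stay separated, apart from the boundary itself. We also identify a range of $\tau$ on which the accuracy is constant and explicit (Corollary 3.3).
- For UDA, we obtain the exact target accuracy when the classes dominate, and the exact threshold at which the domains erase them (Corollary 3.4).

Appendix A describes the closest earlier work and the limits of the results.

## 2 PRELIMINARY

**Normalized Spectral Contrastive Loss.** Let $A$ be the adjacency matrix of a positive-pair graph on $n$ samples, and put $|E|=\sum_{i,j}A_{ij}$. Sample $i$ has representation $\sqrt\mu f_i$, where $f_i\in\mathbb R^d$ is a unit vector. With $K_{ij}=\langle f_i,f_j\rangle$, the loss of [17] is

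$$\mathcal L=-\frac{2\mu}{|E|}\sum_{i,j}A_{ij}K_{ij}+\frac1{n^2}\sum_{i,j}(\mu K_{ij}+\tau)^2 .\tag{2.1}$$

Up to an overall factor, this is the loss in their pseudocode, whose offset is $\tau/\mu$.

**Random Positive-Pair Graphs.** Sample $i$ has a type $c_i$ in a fixed finite set, and the types have fixed proportions $\pi$. Edges are independent, with

$$\mathbb P(A_{ij}=1)=\frac\Delta n\Big(1+\frac{\theta(c_i,c_j)}{\sqrt\Delta}\Big),\qquad i<j.$$

Here $\theta$ is a fixed symmetric kernel with mean zero under $\pi\otimes\pi$.

**The Critical Window.** Throughout, $n,\Delta,d\to\infty$ and $\Delta/n\to0$, with no other relation between the rates. We set

$$\tau=1-t/\sqrt\Delta,\qquad \mu=2\kappa/\sqrt\Delta,$$

with $t\in\mathbb R$ and $\kappa$ fixed. Minimizing (2.1) is then equivalent to maximizing

$$H_n(K)=\sqrt\Delta\Big(\frac{\langle A,K\rangle}{|E|}-\tau\frac{\langle 11^\top,K\rangle}{n^2}\Big)-\kappa\frac{\|K\|_F^2}{n^2}.\tag{2.2}$$

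We use (2.2) to include the case $\kappa=0$. The *effective kernel* is $\Theta=\theta+t$, viewed as an operator on $L^2(\pi)$. Thus insufficient regularization acts as an additional signal, of strength $t$, carried by the constant function.

Limits are in probability and uniform over all local minimizers of the loss. A superscript $\circ$ denotes an independent copy, and "w.h.p." means with probability tending to one.

## 3 EXACT ANALYSIS OF ZERO-MEAN REGULARIZATION

### 3.1 Competition Between Features

A *feature of dimension $k$ and strength $\lambda$* is a map $y$ from types to $\mathbb R^k$ such that $\mathbb E\,yy^\top=\mathrm I_k$, $|y|^2\equiv k$, and

$$\Theta(c,c')=\lambda\langle y(c),y(c')\rangle+\Theta'(c,c'),\qquad \Theta'y=0.$$

Let $\lambda'\ge0$ be the largest eigenvalue of $\Theta'$. The constant function is an example with $k=1$ whenever it is an eigenfunction. For $r$ balanced classes, the natural choice is the regular simplex, with $k=r-1$ and $\langle y(c),y(c')\rangle=r\mathbf 1_{c=c'}-1$.

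Given $b>0$, $q\in(0,1)$ and $R\ge0$, take independent $c\sim\pi$ and $z\sim N(0,\frac qk\mathrm I_k)$. Put $h=by(c)+z$, and define $\varrho>0$, $u$ and $g$ by

$$\frac{|h|^2}{(\varrho+R)^2}+\frac{1-q}{\varrho^2}=1,\qquad u=\frac h{\varrho+R},\qquad g=\frac1\varrho .$$

Consider the equations

$$b=\frac\lambda k\,\mathbb E\langle y,u\rangle,\qquad q=\mathbb E|u|^2,\qquad R=\mathbb Eg-\frac{\mathbb E\langle z,u\rangle}{q}+\frac{2\kappa q}k.\tag{3.1}$$

They depend only on $k,\lambda,\kappa$. At a solution, write

$$e_k(\lambda)=\mathbb Eg,\qquad\gamma_k(\lambda)=kb^2/q.$$

We measure the distance from a learned Gram matrix to this model by

$$D(K)=\inf\big(\mathbb E\,(K_{II^\circ}-\langle u,u^\circ\rangle)^2\big)^{1/2}.$$

The infimum is over couplings of a uniform index $I\in[n]$ with $(c,u)$ such that $c=c_I$.

**Theorem 3.1.** *In the setting of Section 2, let $y$ be a feature of dimension $k\ge1$ and strength $\lambda>1$, and let $\kappa\ge0$. Then (3.1) has a unique solution, and $0<e_k(\lambda)<1$. For the Gram matrix $K$ of every local minimizer:*

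*(a) If $\lambda'e_k(\lambda)<1$, then $D(K)\to0$.*

*(b) If $\lambda'e_k(\lambda)>1$, there is a constant $c_0>0$ such that w.h.p.*

$$n^{-2}\sum_{i,j}\Theta'(c_i,c_j)K_{ij}\ge c_0.$$

*Both conclusions persist if an adversary adds or deletes $o(n\sqrt\Delta)$ edges.*

**Remark.** In case (a), the representation has exactly $k$ macroscopic directions. They carry mass $q$ and depend on the type only through $y$. The remaining mass is spread over directions of vanishing variance. Since $e_k(\lambda)<1$, a second feature can be erased even though its strength exceeds the spectral detection threshold $1$.

**Proposition 3.2.** *For fixed $k$ and $\kappa$, as $\lambda\to\infty$,*

$$\frac1{e_k(\lambda)}=\lambda-\frac{2\kappa}k+O(1/\lambda),\qquad \gamma_k(\lambda)=\lambda^2-1+\frac1k+O(1/\lambda).$$

For comparison, the leading eigenvectors in the Gaussian spiked model have squared overlap $1-\lambda^{-2}$ [2], which corresponds to $\gamma=\lambda^2-1$.

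### 3.2 Wrong Connections and the Choice of $\tau$

Take $r\ge2$ balanced classes and $\theta(c,c')=\lambda(r\mathbf 1_{c=c'}-1)$ with $\lambda>0$. Equivalently, a fraction $\eta=1-\lambda/\sqrt\Delta$ of the positive pairs is drawn without regard to class.

Let $\bar f_a$ be the mean of the $f_i$ in class $a$, let $\bar f$ be the overall mean, and put $\mathrm{Sep}=\frac1r\sum_a|\bar f_a-\bar f|^2$. The class-mean classifier predicts $\arg\max_a\langle f_i,\bar f_a\rangle$. Set $e_1(t)=1$ for $t\le1$. With $\Phi$ the standard normal distribution function, define

$$\mathrm{Acc}_r(\gamma)=\mathbb E_{\xi\sim N(0,1)}\,\Phi(\xi+\sqrt{r\gamma})^{r-1}.$$

**Corollary 3.3.** *In this model:*

*(a) If $\lambda e_1(t)<1$, then $\mathrm{Sep}\to0$. If $\lambda e_1(t)>1$, then $\mathrm{Sep}$ is bounded away from zero w.h.p.*

*(b) If $\lambda>1$ and $t\,e_{r-1}(\lambda)<1$, then $\bar f\to0$, and the accuracy of the class-mean classifier tends to $\mathrm{Acc}_r(\gamma_{r-1}(\lambda))$.*

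*(c) If $\lambda>1$ and $t\,e_{r-1}(\lambda)>1$, then $|\bar f|$ is bounded away from zero w.h.p.*

**Remark.** For large $\lambda$, Proposition 3.2 places the two boundaries at

$$\tau=\eta-\mu\qquad\text{and}\qquad\tau=\eta+\frac\mu{r-1},$$

up to $O(\lambda^{-1}\Delta^{-1/2})$. Below the first, the classes are erased. Above the second, increasing $\tau$ within the window has no effect on the limiting accuracy. So the reduction that is needed is essentially the rate of wrong connections.

### 3.3 Unsupervised Domain Adaptation

Consider the block model of [15, 17], with $r\ge2$ classes, $p\ge2$ domains and cells of equal size. Take $\tau=1$. Let $s_{\rm c}$ equal $r-1$ for two samples in the same class and $-1$ otherwise, and define $s_{\rm d}$ likewise for domains. The four connection probabilities can be parametrized by $\Delta$ and

$$\theta=\lambda_{\rm c}s_{\rm c}+\lambda_{\rm d}s_{\rm d}+\lambda_\times s_{\rm c}s_{\rm d}.$$

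**Corollary 3.4.** *In this model:*

*(a) Suppose $\lambda_{\rm c}>1$ and $\max\{\lambda_{\rm d},\lambda_\times\}\,e_{r-1}(\lambda_{\rm c})<1$. Then the class-mean classifier fitted on one domain has limiting accuracy $\mathrm{Acc}_r(\gamma_{r-1}(\lambda_{\rm c}))$ on every domain.*

*(b) Suppose $\lambda_{\rm d}>1$. If $\max\{\lambda_{\rm c},\lambda_\times\}\,e_{p-1}(\lambda_{\rm d})<1$, the class means within each domain coincide in the limit. If this product exceeds $1$, then w.h.p. two class means in some domain stay a constant distance apart.*

## 4 CONCLUSION

With normalized features, zero-mean regularization has a precise role in the critical window. It weakens the constant feature, which would otherwise use up the norm needed by the classes. The same competition decides whether classes or domains survive in UDA, and one function $e_k$ gives all of these thresholds.

# Appendix

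## A MORE CLARIFICATION

### A.1 Comparison to Semidefinite Relaxations

For $\kappa=0$, $\tau=1$ and $d\ge n$, (2.2) is the basic semidefinite relaxation for community detection. Montanari and Sen [14] proved its detection threshold at large degree, and Mei et al. [12] extended this to local optima of low rank. Error exponents for related relaxations at diverging signal strength appear in [7, 9].

For $k=1$ and $\kappa=0$, the equations (3.1) are those derived by the cavity method in [11], which also treats $U(1)$ synchronization. The form of the limit in that case is theirs. Our subject is the competition between features and the resulting thresholds in $\tau$ and in UDA. These require the stability inequality of Lemma B.2 in every dimension $k$.

The reduction to Gaussian noise follows [8, 14], and Lemma B.5 adapts [12]. The lower bound in Lemma B.4 uses iterations in the style of [4, 13].

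### A.2 Scope

We do not treat equality in the thresholds. When several features coexist, we prove their presence but do not give their joint law. "Erased" refers to the limiting Gram matrix and the class means, so it does not exclude a probe that amplifies vanishing components. The critical window has small $\mu$, unlike the experiments of [17], and the features are not restricted to a network class.

## B PROOF OF THEOREMS, LEMMAS AND PROPOSITIONS

Let $\mathcal E_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal.

A *profile* is a random triple $(c,z,v)$ in which $c\sim\pi$, the vector $v$ lies in the unit ball of a Euclidean space, and $z\sim N(0,Q)$ is independent of $c$, with $Q=\mathbb Evv^\top$. Its value is

$$P(v)=\mathbb E\,\Theta(c,c^\circ)\langle v,v^\circ\rangle+2\mathbb E\langle z,v\rangle+2\sqrt{1-\operatorname{tr}Q}\;\mathbb E\sqrt{1-|v|^2}-\kappa\|Q\|_F^2 .$$

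A profile *represents* $K\in\mathcal E_n$ if $(c,v)$ has the law of $(c_I,f_I)$, where $I$ is uniform and the $f_i$ are Gram vectors of $K$.

For the variables in (3.1), write

$$\sigma^2=q/k,\qquad e=\mathbb Eg,\qquad m=\mathbb E\langle y,u\rangle/k,\qquad J=\mathbb E\langle z,u\rangle/q.$$

Since $(1-q)g^2=1-|u|^2$, the second equation gives $\mathbb Eg^2=1$, and hence $0<e<1$.

We use rotation invariance repeatedly. For a radial function $w(h)$, the quantity $\mathbb E[w\mid c]$ is constant and $\mathbb E[wu\mid c]$ is a constant multiple of $y$. The matrices $\mathbb E\,wuu^\top$, $\mathbb E\,wuy^\top$ and $\mathbb E\,uz^\top$ are scalar. In particular, $(c,z,u)$ is a profile, and its value

$$P_0=k\lambda m^2+2qJ+2(1-q)e-\kappa k\sigma^4$$

does not depend on $\Theta'$.

### B.1 Proof of Theorem 3.1

*Proof.* Fix a solution of (3.1), which exists by Lemma B.1.

(a) By Lemma B.3 there is $c_1>0$ such that $P(f)+c_1D(K)^4\le P_0$ whenever $f$ represents $K$. The function $D$ is at most $2$ and is $1$-Lipschitz for $\|\cdot\|_F/n$. So Lemma B.4(b) gives

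$$\max_{\mathcal E_n}\,(H_n+c_1D^4)\le P_0+o(1).$$

By Lemmas B.4(a) and B.5, every local minimizer has $H_n(K)\ge P_0-o(1)$. Hence $D(K)\to0$.

For uniqueness, apply this with $\Theta'=0$. It gives

$$n^{-2}\sum_{i,j}\langle y(c_i),y(c_j)\rangle K_{ij}\to kb^2/\lambda^2,\qquad n^{-2}\|K\|_F^2\to q^2/k.$$

Thus all solutions have the same $b$ and $q$. They have the same $R$ because $\mathbb E|u|^2$ is strictly decreasing in $R$.

(b) Let $\varphi$ be a unit eigenfunction of $\Theta'$ with eigenvalue $\lambda'>0$. It is orthogonal to $y$. Let $\xi$ be a fresh standard Gaussian, and let $\chi$ be bounded and odd with $\mathbb E\chi(\xi)^2=1$. Append to $u$ and $z$, respectively, the coordinates

$$\varepsilon g\,\big(a\varphi(c)+\chi(\xi)\big),\qquad \varepsilon\sqrt{1+a^2}\;\xi .$$

The first is uncorrelated with $u$ and has second moment $\varepsilon^2(1+a^2)$. For small $\varepsilon$ we therefore obtain a profile. Its value is

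$$P_0+\varepsilon^2e\Big[\lambda'ea^2+2\sqrt{1+a^2}\,\mathbb E\xi\chi(\xi)-2(1+a^2)\Big]+O(\varepsilon^4).$$

If $\mathbb E\xi\chi(\xi)$ is replaced by $1$, the bracket equals $a^2(\lambda'e-1)+O(a^4)$. Choose $a$ small, then $\chi$ close to the identity, then $\varepsilon$ small. The value is then $P_0+2c_0$ for some $c_0>0$. By Lemmas B.4(a) and B.5, local minimizers have $H_n(K)\ge P_0+2c_0-o(1)$.

On the other hand, Lemma B.3 with $\Theta'=0$ and Lemma B.4(b) give, uniformly on $\mathcal E_n$,

$$H_n(K)-n^{-2}\sum_{i,j}\Theta'(c_i,c_j)K_{ij}\le P_0+o(1).$$

This proves (b).

Finally, changing $o(n\sqrt\Delta)$ edges changes the coefficients of the linear part of $H_n$ by $o(1)$ in entrywise $\ell_1$ norm. Lemmas B.4 and B.5 are unaffected. ∎

**Radial identities.** The next two lemmas use

$$x=|u|,\qquad \alpha=\frac1{1+Rg},\qquad \omega=\frac1{1+Rg(1-x^2)},\qquad s=\omega x^2 .$$

Differentiating $|h|=Rx+x\sqrt{(1-q)/(1-x^2)}$ with respect to $|h|$ gives

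$$\frac x{|h|}=\alpha g,\qquad x'=\omega g(1-x^2),\qquad g'=-\omega g^2x,\qquad g''=\omega^2g^3(3s-1).\tag{B.1}$$

Gaussian integration by parts gives $kJ=\mathbb E\,g[\omega(1-x^2)+(k-1)\alpha]$, so $0<J<e$. The third equation of (3.1) gives $R\ge e-J$, and therefore

$$kR\ge\mathbb Egx^2+(k-1)\mathbb Eg(1-\alpha).\tag{B.2}$$

**Lemma B.1.** *For $\lambda>1$, the equations (3.1) have a solution.*

*Proof.* Fix $(q,R)$. At $b=0$ we have $x^2\le|h|^2/(|h|^2+1-q)$, so $\mathbb Ex^2<q$ by Jensen's inequality. As $b$ grows, $\mathbb Ex^2$ increases strictly to $1$. The second equation thus defines a continuous function $b(q,R)>0$.

The function $F=R-e+J-2\kappa q/k$ is negative at $R=0$ and positive at $R=2+2\kappa$. By the planar crossing lemma (see [5]), for each small $\varepsilon$ its zero set contains a connected set joining $q=\varepsilon$ to $q=1-\varepsilon$. It suffices to show that, along zeros of $F$, the ratio $b/m$ tends to $1$ as $q\to0$ and to $\infty$ as $q\to1$.

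As $q\to0$, we have $x\to0$ in probability, hence $h\to0$ and $b\to0$. Then $g\to1$ and $\nabla u-\mathrm I/(1+R)\to0$, both boundedly. So $0=F=R^2/(1+R)+o(1)$, and $R\to0$. Since $m=0$ at $b=0$, integrating $\nabla u$ in $b$ gives $m/b\to1$.

As $q\to1$, suppose that $b$ stays bounded along a subsequence. Since $x\to1$ in probability and $x\le|h|/R$, we must have $R\to0$. But $\varrho^2\le|h|^2+1$, so $\mathbb Egx^2$ stays bounded below, contradicting (B.2). Hence $b\to\infty$, while $m\le1$. ∎

**Lemma B.2 (Stability).** *At every solution of (3.1), there is $a\in\mathbb R$ such that $\lambda\,\mathbb E\,g|y-au|^2<k$.*

*Proof.* Let $\mathbb E_*$ denote expectation with the probability weight $g^2$. Define

$$\Gamma=\frac{\operatorname{Cov}(|z|^2,g)}q,\qquad Y=\frac{\mathbb Egx^2}q,\qquad\delta=1-\frac{\mathbb Eg\langle z,u\rangle}q .$$

Write $ab=R+a'$, so that $b(y-au)=\varrho u-z-a'u$. We have $kb^2/\lambda=\mathbb E\varrho x^2+qR-qJ$ and $R+J\ge e$. Expanding the square gives

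$$\frac{kb^2}\lambda-b^2\mathbb Eg|y-au|^2=q(R+J)+2a'q-\mathbb Eg|z+a'u|^2\ge q\,(2a'\delta-a'^2Y-\Gamma).$$

Taking $a'=\delta/Y$, it suffices to prove

$$\Gamma Y<\delta^2.\tag{B.3}$$

Put $\epsilon=\mathbb E_*(1-\alpha)$ and $w=(k-1)\epsilon$. Integration by parts and (B.1) give

$$k\delta=\mathbb E_*(1-\omega+2s)+w>0,\qquad k\Gamma=\sigma^2\,\mathbb E\big[g''+(k-1)g'/|h|\big].$$

We may assume $\Gamma>0$. Since $g'\le0$, this implies $\mathbb Eg''>0$. Also $Y\le e$, because $g$ is a decreasing function of $x$.

*Step 1: a pointwise inequality.* As $|h|$ grows, $s$ increases from $0$ to $1$. Let $g_*$ be the value of $g$ where $s=1/3$, and put $\vartheta=g/g_*$. We claim that

$$1-\omega+2s\ \ge\ \tfrac23+\tfrac23\omega^2\vartheta(3s-1)+(1-\vartheta)_+^2.\tag{B.4}$$

Equivalently, $\Xi:=1-\omega+\frac23(3s-1)(1-\omega^2\vartheta)$ is at least $(1-\vartheta)_+^2$.

There are constants $a_1,a_2\ge0$ with $\omega=1/(1+a_1\vartheta^3)$ and $1-x^2=a_2\vartheta^2$. The definition of $g_*$ gives $a_1+3a_2=2$, so

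$$3s-1=\omega\big[a_1(1-\vartheta^3)+3a_2(1-\vartheta^2)\big].$$

If $\vartheta\le1$, this is at least $2\omega(1-\vartheta)$. Hence $\Xi\ge1-\omega+\frac43\omega(1-\vartheta)^2\ge(1-\vartheta)^2$.

If $\vartheta>1$, put $\nu=1-3s\in[0,1]$. Then $\nu\le2(\vartheta^3-1)$, so $\vartheta\ge(1+\nu/2)^{1/3}\ge1+\nu/8$. For $\nu\le3/4$ we have $\Xi\ge1-\omega-\frac12(1-\omega^2)\ge0$. For $\nu\ge3/4$, minimizing over $\omega$ gives

$$\Xi\ge1-\frac{2\nu}3-\frac3{\nu(8+\nu)}.$$

The right side is concave, positive at $3/4$ and zero at $1$. This proves (B.4).

Now take $\mathbb E_*$ in (B.4), and put $\zeta=\mathbb Eg''/g_*>0$. Since $\mathbb Eg(1-\vartheta)=e-1/g_*$, Jensen's inequality gives

$$k\delta\ge\tfrac23+\tfrac23\zeta+(e-1/g_*)_+^2+w.\tag{B.5}$$

*Step 2: bounds on the covariance.* Condition on $c$, and write $z=\sigma\xi$ with the first axis along $y$. Then

$$k\Gamma=\sum_j\mathbb E(\xi_j^2-1)g=\sum_j\mathbb E\,\xi_j\partial_{\xi_j}g.$$

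The last integrand is nonpositive for $j\ge2$. For $j=1$ it is nonpositive on $\{\xi_1>0\}$. Hence

$$k\Gamma\le S:=\mathbb E\big[(\xi_1^2-1)\mathbf 1_{\xi_1<0}\,g\big]=\mathbb E\big[\xi_1\mathbf 1_{\xi_1<0}\,\partial_{\xi_1}g\big].$$

The variable $(\xi_1^2-1)\mathbf 1_{\xi_1<0}$ has mean $0$ and variance $1$. Applying Cauchy–Schwarz to each expression for $S$ gives

$$S^2\le1-e^2,\qquad S^2\le\frac{\sigma^2}2\mathbb Eg'^2\le\frac q{2k}\cdot\frac{\mathbb E_*x^2(1-x^2)}{1-q}\le\frac{q\min\{q,1/4\}}{2k(1-q)}.\tag{B.6}$$

The last step uses $\mathbb E_*x^2\le\mathbb Ex^2=q$.

*Step 3: the case $k=1$.* If $eg_*\le16/9$, then (B.5) gives

$$\delta^2\ge\tfrac{16}9\zeta\ge e\,\mathbb Eg''>\Gamma Y.$$

Otherwise (B.5) gives $\delta\ge\frac23+\frac{49}{256}e^2$, and

$$\Gamma Y\le e\sqrt{1-e^2}\le\tfrac25(1-e^2)+\tfrac58e^2<\tfrac49+\tfrac14e^2\le\delta^2 .$$

*Step 4: the case $k\ge2$.* First, $eS\le2q/3$. For $q\ge3/4$ this follows from $eS\le1/2$. For $q\le3/4$, the second bound in (B.6) gives $S^2\le q^2/3$.

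Next, $\mathbb Eg(1-\alpha)=R(1-\epsilon)$, so (B.2) gives $qY\le R(1+w)$. As $1-\alpha$ increases with $g$, Chebyshev's association inequality gives

$$R(1-\epsilon)=\mathbb E_*\frac{1-\alpha}g\le\epsilon e.$$

Combining these bounds,

$$k\Gamma Y\le SY\le\frac23\cdot\frac{w(1+w)}{k-1-w}.$$

Suppose that (B.3) fails. Then $k\delta^2\le eS\le1/2$. With $v=\sqrt{k/2}\ge1$, (B.5) gives $w\le w_0:=v-\frac23<k-1$. It also gives

$$\frac1k\le\frac23\cdot\frac{w(1+w)}{(w+2/3)^2(k-1-w)}.$$

The right side increases with $w$, so the inequality holds at $w_0$. There it reads $3(k-1-w_0)\le4w_0(1+w_0)$, that is,

$$6v^2\le4v^2+\tfrac53v+\tfrac19.$$

This is false for $v\ge1$. ∎

**Lemma B.3.** *Suppose $\lambda'e<1$. Every profile $(c,z_f,f)$ with $|f|=1$ has $P(f)\le P_0$. Moreover, $(c,f)$ can be coupled with $(c,u)$ so that*

$$\mathbb E\big(\langle f,f^\circ\rangle-\langle u,u^\circ\rangle\big)^2\le C\sqrt{P_0-P(f)},$$

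*where $C$ does not depend on the profile or its dimension.*

*Proof.* Let $Q=\mathbb Eff^\top$. Consider the compact convex set of matrices $X$ with

$$\begin{pmatrix}Q&X\\X^\top&\sigma^2\mathrm I\end{pmatrix}\succeq0.$$

For such $X$, use $z_f$ and fresh Gaussian noise to construct $z$ so that $(z_f,z)$ is Gaussian with this covariance and independent of $c$. Define $u$ from $(c,z)$. The map $X\mapsto\mathbb Efu^\top$ is continuous and sends the set into itself. Choose a fixed point by Brouwer's theorem, and put $L=X/\sigma^2$. Then

$$f=Lu+v,\qquad z_f=Lz+z',\qquad\mathbb Evu^\top=0,\qquad \Sigma:=\mathbb Ez'z'^\top=\mathbb Evv^\top,$$

and $z'$ is independent of $(c,z)$.

Put $\bar v=\mathbb E[v\mid c,z]$ and $\Lambda=\varrho+e$. From $\Lambda u=h+(e-R)u$ and (3.1),

$$\mathbb E\Lambda uu^\top=(\lambda m^2+2\sigma^2J-2\kappa\sigma^4)\mathrm I,\qquad \mathbb E\Lambda\langle Lu,v\rangle=\lambda m\langle L,\mathbb E\bar vy^\top\rangle+\mathbb E\langle Lz,\bar v\rangle .$$

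Completing a square gives

$$2\mathbb E\langle z',v\rangle=\mathbb E\Lambda|v|^2-\mathbb E\varrho|\bar v|^2-\mathbb E\varrho|v-\bar v-gz'|^2.$$

We also have $\mathbb E\Lambda=\mathbb E\Lambda|Lu+v|^2$. Using $1=|u|^2+(1-q)g^2$ instead gives $\mathbb E\Lambda=P_0-\kappa k\sigma^4$. Substituting these identities into $P(f)$ yields

$$P_0-P(f)=\kappa\mathcal D+T+\mathbb E\varrho|v-\bar v-gz'|^2,\tag{B.7}$$

where

$$\mathcal D=\mathbb E\big(\langle f,f^\circ\rangle-\langle u,u^\circ\rangle\big)^2=\|Q\|_F^2-2\sigma^4\|L\|_F^2+k\sigma^4,$$

$$T=\mathbb E\varrho|\bar v|^2-\lambda\|\mathbb E\bar vy^\top\|_F^2-\mathbb E\,\Theta'(c,c^\circ)\langle\bar v,\bar v^\circ\rangle .$$

To bound $T$, let $\varphi$ list an orthonormal basis of the orthogonal complement of $y$ in $L^2(\pi)$. With $a$ from Lemma B.2, put $V=(\sqrt\lambda(y-au),\sqrt{\lambda'}\varphi)$. By rotation invariance, $\mathbb EgVV^\top$ is block diagonal with scalar blocks $\lambda\mathbb Eg|y-au|^2/k$ and $\lambda'e$. Their maximum $\beta$ is below $1$. Since $\mathbb E\bar vu^\top=0$, Cauchy–Schwarz gives

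$$T\ge\mathbb E\varrho|\bar v|^2-\|\mathbb E\bar vV^\top\|_F^2\ge(1-\beta)\mathbb E\varrho|\bar v|^2.$$

Thus $\varepsilon:=P_0-P(f)\ge0$.

It remains to bound $\mathcal D$, including when $\kappa=0$. We may assume $\varepsilon\le1$. Since $\varrho\ge\sqrt{1-q}$, (B.7) gives $\mathbb E|v-gz'|^2\le C\varepsilon$. Using $|f|=1$ and the symmetry $z'\mapsto-z'$, we get

$$\mathbb E\Big||Lu|^2+g^2|z'|^2-1\Big|\le C\sqrt\varepsilon .$$

By Jensen's inequality, the same bound holds with $|z'|^2$ replaced by $\operatorname{tr}\Sigma$. This has two consequences.

First, subtracting the two bounds gives $\mathbb E\big||z'|^2-\operatorname{tr}\Sigma\big|\le C\sqrt\varepsilon$. The $L^1$ and $L^2$ norms of Gaussian quadratic polynomials are equivalent with an absolute constant, so $\|\Sigma\|_F\le C\sqrt\varepsilon$.

Second, put $\beta_0=\operatorname{tr}\Sigma/(1-q)$. The polynomial $u^\top(L^\top L-\beta_0\mathrm I)u+\beta_0-1$ has $L^1$ norm at most $C\sqrt\varepsilon$. Since $u$ has a fixed density on $\mathbb R^k$, its coefficients obey the same bound. Hence $\|L^\top L-\mathrm I\|_F\le C\sqrt\varepsilon$.

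Finally, $Q=\sigma^2LL^\top+\Sigma$, so

$$\mathcal D=\sigma^4\|L^\top L-\mathrm I\|_F^2+2\sigma^2\langle LL^\top,\Sigma\rangle+\|\Sigma\|_F^2\le C\sqrt\varepsilon.\qquad∎$$

**Lemma B.4.** *The following hold for every $\Theta$, with error terms tending to zero in probability.*

*(a) For every fixed profile $v$, $\max_{\mathcal E_n}H_n\ge P(v)-o(1)$.*

*(b) Let $\Psi_n$ be deterministic functions on $\mathcal E_n$, uniformly Lipschitz for $\|\cdot\|_F/n$. If $P(f)+\Psi_n(K)\le M_0$ whenever $f$ represents $K$, then $\max_{\mathcal E_n}(H_n+\Psi_n)\le M_0+o(1)$.*

*Proof.* For a symmetric matrix $M$, put

$$H^M(K)=\frac{\langle M,K\rangle}n+\frac1{n^2}\sum_{i,j}\Theta(c_i,c_j)K_{ij}-\kappa\frac{\|K\|_F^2}{n^2}.$$

Let $\|M\|_G$ be the supremum of $|\sum M_{ij}\langle a_i,b_j\rangle|$ over vectors of norm at most one.

Set $B=(A-\mathbb EA)/\sqrt\Delta$. Since $|E|=n\Delta+O_{\mathbb P}(\sqrt{n\Delta}+\Delta)$, we have $H_n=H^{B'}$ with $\|B'-B\|_G=o(n)$. Bernstein's inequality, a union bound over sign vectors and Grothendieck's inequality give $\|B\|_G\le Cn$ w.h.p.

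Let $W$ be a GOE matrix with off-diagonal variance $1/n$. W.h.p. $\|W\|_{\rm op}\le3$, and so $\|W\|_G\le3n$.

*Step 1: reduction to a finite set.* Apply a standard Gaussian matrix with $d_0$ rows to Gram vectors of $K$, and normalize the results. Their Gram matrix $\hat K$ satisfies $\mathbb E\|\hat K-K\|_F/n=O(d_0^{-1/2})$.

Projecting the normalized vectors onto their part that is linear in the Gaussian matrix gives $\mathbb E\hat K=a_0K+(1-a_0)K'$. Here $K'\in\mathcal E_n$ and $a_0=(\mathbb E|\xi|)^2/d_0\ge1-1/d_0$, for $\xi\sim N(0,\mathrm I_{d_0})$. Hence $|\mathbb E\langle M,\hat K-K\rangle|\le2\|M\|_G/d_0$.

Rounding the vectors to an $\varepsilon$-net changes $\langle M,\hat K\rangle$ by $O(\varepsilon\|M\|_G)$. Consequently, for every tolerance there is a finite set $\mathcal N$ of unit vectors, independent of $n$, with the following property. Whenever $\|M\|_G\le Cn$, the maximum of $H^M+\Psi_n$ over $\mathcal N^n$ is within that tolerance of its maximum over $\mathcal E_n$.

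*Step 2: replacing $B$ by $W$.* Approximate the maximum over $\mathcal N^n$ by

$$(\beta n)^{-1}\log\sum\exp\big(\beta n(H^M+\Psi_n)\big).$$

The error is at most $\beta^{-1}\log|\mathcal N|$. The second and third derivatives in an entry of $M$ are $O(\beta/n)$ and $O(\beta^2/n)$.

The off-diagonal entries of $B$ have variance $(1+o(1))/n$ and third absolute moment $O(1/(n\sqrt\Delta))$. The diagonal of $W$ contributes only $\operatorname{tr}W/n\to0$. Replacing the entries one at a time therefore changes the expectation by $o(1)$ for fixed $\beta$. By Efron–Stein, both maxima have variance $O(1/n)$.

Letting $\beta\to\infty$ and using Step 1, it suffices to prove the lemma for $H^W$.

*Step 3: the upper bound.* Partition $\mathcal N^n$ according to the empirical law of $(c_i,f_i)$. There are polynomially many classes. Write $F$ for the matrix with rows $f_i$. Within a class, $Q=F^\top F/n$ is fixed.

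Compare $\langle W,FF^\top\rangle$ with $2\sum_i\langle Q^{1/2}\xi_i,f_i\rangle$, where the $\xi_i$ are independent standard Gaussian vectors. For $F,F'$ in the class, put $Q'=F^\top F'/n$. The two increment variances are

$$4n(\|Q\|_F^2-\|Q'\|_F^2)\qquad\text{and}\qquad8n(\|Q\|_F^2-\langle Q,Q'\rangle).$$

The second exceeds the first by $4n\|Q-Q'\|_F^2$, so the Sudakov–Fernique inequality applies.

Within each type, the empirical law of the $\xi_i$ converges to the standard Gaussian in expected Wasserstein distance. Hence the expected maximum of $\langle W,FF^\top\rangle/n$ over the class is at most $2\sup\mathbb E\langle z,f\rangle+o(1)$. The supremum is over profiles with the given law of $(c,f)$, and the error is uniform over classes.

Gaussian concentration and a union bound give this estimate for all classes simultaneously. Together with Step 1, this proves (b).

*Step 4: state evolution.* We use the state evolution theorem for approximate message passing [1, 3], in the form with memory used in [13].

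Let $\zeta$ consist of $c$ and finitely many independent Gaussians, with one copy $\zeta_i$ per sample, independent of $W$. Let $\phi_j=\phi_j(\zeta,Z_1,\dots,Z_{j-1})$ be bounded and smooth with bounded derivatives. Here $(Z_j)$ is centered Gaussian, independent of $\zeta$, with $\mathbb EZ_jZ_l=\mathbb E\phi_j\phi_l$. Define vectors

$$\phi^j_i=\phi_j(\zeta_i,x^1_i,\dots,x_i^{j-1}),\qquad x^j=W\phi^j-\sum_{l<j}(\mathbb E\partial_l\phi_j)\phi^l .$$

Then the empirical law of any finite collection $(\zeta_i,x_i^1,x_i^2,\dots)$ converges to that of $(\zeta,Z_1,Z_2,\dots)$, in probability and in the $2$-Wasserstein distance.

Gaussian integration by parts then gives

$$n^{-1}\langle\phi^j,W\phi^l\rangle\to\mathbb E(\phi_jZ_l+\phi_lZ_j).\tag{B.8}$$

We call $Z_j$ the Gaussian attached to $\phi_j$. Vector-valued functions are handled one coordinate at a time.

*Step 5: the lower bound.* Fix a profile $(c,z,v)$, and restrict it to the range of $Q$. Replace $z$ by $\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,z^\circ$. This changes the value by $O(\varepsilon)$ and makes $\mathbb E[v\mid c,z]$ smooth with bounded derivatives.

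Set $Q_0=0$. Given $Q_0\preceq\dots\preceq Q_j\preceq Q$, realize $z_0=0,z_1,\dots,z_j,z$ as a Gaussian sequence with independent increments and these covariances. Construct it from $z$ and fresh noise. Define

$$v_j=\mathbb E[v\mid c,z_j],\qquad Q_{j+1}=\mathbb Ev_jv_j^\top.$$

The $v_j$ form a martingale. Thus $Q_j\preceq Q_{j+1}\preceq Q$, and

$$\mathbb Ev_jv_l^\top=Q_{\min(j,l)+1}=\mathbb Ez_{j+1}z_{l+1}^\top.$$

So $z_{j+1}$ is the Gaussian attached to $v_j$. By (B.8), the matrix $V_j$ that realizes $v_j$ satisfies $\langle W,V_jV_j^\top\rangle/n\to2\mathbb E\langle z_j,v_j\rangle$.

Apply Cauchy–Schwarz, conditionally on $(c,z_j)$, to the vectors $(z-z_j,\sqrt{1-\operatorname{tr}Q})$ and $(v-v_j,\sqrt{1-|v|^2})$. This gives

$$\mathbb E\langle z,v\rangle+\sqrt{1-\operatorname{tr}Q}\,\mathbb E\sqrt{1-|v|^2}\le\mathbb E\langle z_j,v_j\rangle+\sqrt{1-\operatorname{tr}Q_j}\,\mathbb E\sqrt{1-|v_j|^2}.\tag{B.9}$$

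Fix $j$ so large that $\operatorname{tr}(Q_{j+1}-Q_j)\le\varepsilon$. Put $w=\sqrt{1+\varepsilon-|v_j|^2}$ and $\bar w=(\mathbb Ew^2)^{1/2}$. Then $\bar w\,\mathbb Ew$ is at least the last term of (B.9).

We now fill the unused norm. Choose $\chi$ odd, bounded and smooth with bounded derivatives, such that $\mathbb E\chi(\xi)^2=1$ and $\mathbb E\xi\chi(\xi)\ge1-\varepsilon$. Start from a fresh standard Gaussian $\xi_0$. Let $\phi_l=(w/\bar w)\chi(\xi_l)$, and let $\xi_{l+1}$ be the Gaussian attached to $\phi_l$.

Inductively, $\phi_l$ has norm one and is orthogonal to all earlier functions. Hence $\xi_{l+1}$ is standard and independent of everything before it. By (B.8), the vector that realizes

$$\bar wN^{-1/2}\sum_{l<N}\phi_l=wS,\qquad S=N^{-1/2}\sum_{l<N}\chi(\xi_l),$$

has limiting normalized quadratic form under $W$ at least $2(1-1/N)(1-\varepsilon)\,\bar w\,\mathbb Ew$.

Repeat this $N$ times with fresh starting Gaussians. We obtain independent $S_1,\dots,S_N$ of mean zero and variance one, independent of $(c,v_j)$. Use the rows that realize

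$$\tilde f=\big(v_j,\;wS_1/\sqrt N,\dots,wS_N/\sqrt N\big).$$

They have three properties:

- $\mathbb E[\tilde f\mid c]=(\mathbb E[v\mid c],0)$, so the $\Theta$ term equals that of $v$.
- $\mathbb E\tilde f\tilde f^\top=\operatorname{diag}(Q_{j+1},\bar w^2\mathrm I/N)$, so the squared Frobenius norm is at most $\|Q\|_F^2+O(1/N)$.
- $\mathbb E(|\tilde f|-1)^2\le\varepsilon^2+O_\chi(1/N)$.

Since $\|W\|_{\rm op}\le3$, normalizing the rows changes $H^W$ by $O(\varepsilon)+O_\chi(N^{-1/2})$. Letting $N\to\infty$ and then $\varepsilon\to0$, (B.9) proves (a). ∎

**Lemma B.5.** *W.h.p., every local minimizer satisfies $H_n(K)\ge\max_{\mathcal E_n}H_n-C/(d-1)$.*

*Proof.* Write

$$H_n(K+X)=H_n(K)+\langle G,X\rangle/n-\kappa\|X\|_F^2/n^2.$$

By the bounds at the start of the proof of Lemma B.4, w.h.p. $\|G\|_G\le Cn$ for every $K$.

For tangent vectors $v_i\perp f_i$, the second-order condition at a local minimizer of the loss is

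$$\frac1n\sum_{i,j}G_{ij}\big(\langle v_i,v_j\rangle-|v_i|^2K_{ij}\big)\le\frac\kappa{n^2}\sum_{i,j}\big(\langle f_i,v_j\rangle+\langle v_i,f_j\rangle\big)^2 .$$

Take any $K'\in\mathcal E_n$ with Gram vectors $f_i'$. Set $v_i=(\mathrm I-f_if_i^\top)Zf'_i$, where $Z$ is a standard Gaussian matrix with $d$ rows. Then

$$\mathbb E\langle v_i,v_j\rangle=K'_{ij}(d-2+K_{ij}^2),\qquad\mathbb E\langle f_i,v_j\rangle^2\le1.$$

Averaging, with $\odot$ the entrywise product, gives

$$(d-1)\langle G,K'-K\rangle/n\le4\kappa+\langle G,K'-K'\odot K\odot K\rangle/n\le C,$$

because $K'\odot K\odot K\in\mathcal E_n$. Concavity of $H_n$ finishes the proof. ∎

### B.2 Proof of Proposition 3.2

*Proof.* Take $\Theta'=0$. Apply Lemma B.3 to $f=y/\sqrt k$ with an independent Gaussian. This gives $\lambda-\kappa/k\le P_0\le k\lambda m^2+2$. Hence $km^2=1-O(1/\lambda)$, $q\to1$ and $|by|=\lambda+O(1)$. Also $R\le1+2\kappa$.

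On $\{|z|\le\lambda/4\}$ we have $\varrho\ge|h|-R$, so $1-|u|\le\varrho^{-2}=O(\lambda^{-2})$. The complementary event has probability $\exp(-\Omega(\lambda^2))$. Therefore, in $L^2$,

$$u=y/\sqrt k+z_\perp/\lambda+O(\lambda^{-2}),$$

where $z_\perp$ is the component of $z$ orthogonal to $y$. It follows that $\mathbb E|u-my|^2=(k-1)\sigma^2/\lambda^2+O(\lambda^{-3})$, and

$$\gamma_k=\lambda^2\Big(1-\frac{\mathbb E|u-my|^2}q\Big)=\lambda^2-\frac{k-1}k+O(1/\lambda).$$

The same estimates give $q=1-O(\lambda^{-2})$ and $|by|=\lambda+O(1/\lambda)$.

Since $\mathbb Eg^2=1$, the exceptional event contributes negligibly to $e$. So $e=O(1/\lambda)$, and $R=2\kappa/k+O(1/\lambda)$. On the main event,

$$\varrho=\lambda-2\kappa/k+\langle z,y\rangle/\sqrt k+O\big((1+|z|^2)/\lambda\big).$$

Expanding $\mathbb E\varrho^{-1}$ gives the formula for $1/e$. ∎

### B.3 Proof of Corollaries 3.3 and 3.4

*Proof.* Suppose that $D(K)\to0$. Average $K_{II^\circ}$ over the indices $I^\circ$ of a given type $c'$. This shows that the inner product of $f_I$ with the mean of that type is within $o(1)$ of $m\langle u,y(c')\rangle$ in $L^2$.

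When $y$ is the class simplex, with vertices $y_1,\dots,y_r$, the class-mean classifier therefore agrees in the limit with $\arg\max_a\langle h,y_a\rangle$. Ties have probability zero. The vector $(\langle z,y_a\rangle)_a$ has the law of $\sigma\sqrt r\,(\xi_a-\bar\xi)_a$, for independent standard Gaussians $\xi_a$ with average $\bar\xi$. The true class has an advantage of $br$. Hence the accuracy, conditionally on any type, tends to $\mathrm{Acc}_r(b^2/\sigma^2)$.

Averaging over both indices shows that the means of types $c$ and $c'$ have limiting inner product $m^2\langle y(c),y(c')\rangle$. In particular, types with the same value of $y$ have the same limiting mean.

For Corollary 3.3(b) and (c), apply Theorem 3.1 to the class simplex. Here $\Theta'=t$, and the sum in part (b) of the theorem is $t|\bar f|^2$.

For Corollary 3.3(a) with $t>1$, apply the theorem to the constant feature. Now $\lambda'=\lambda$, and that sum is $\lambda\,\mathrm{Sep}$. If $t\le1<\lambda$, then $t\,e_{r-1}(\lambda)<1$, so $\mathrm{Sep}\to(r-1)m^2>0$.

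It remains to treat $t\le1$ and $\lambda\le1$, where $\Theta\preceq\mathrm I$. For a profile with $|f|=1$, put $M=\mathbb E|\mathbb E[f\mid c]|^2$. Cauchy–Schwarz gives

$$P(f)\le M+2\sqrt{1-M}\le2-M^2/4.$$

The zero profile has value $2$. Lemmas B.4 and B.5, with $\Psi_n=M^2/4$, give $\mathrm{Sep}\le M\to0$.

For Corollary 3.4(a), apply Theorem 3.1 to the class simplex, with $\lambda'=\max\{\lambda_{\rm d},\lambda_\times,0\}$. For (b), apply it to the domain simplex, with $\lambda'=\max\{\lambda_{\rm c},\lambda_\times,0\}$. In the latter case, $n^{-2}\sum\Theta'(c_i,c_j)K_{ij}$ is at most $\lambda'$ times the variance of the class means within a domain, averaged over domains. The two claims follow from parts (a) and (b) of the theorem. ∎
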